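# Likelihood Domination for Gamma Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) recovers from unlucky Gamma rewards if the expected posterior odds against the best arm are summable over sample sizes. Anonymous (2026) established this for information-tempered matching (ITM) priors by uniform saddlepoint estimates, and deduced that ITM-TS attains the Burnetas–Katehakis constant when means and shapes are unknown. We give a short elementary proof of that theorem. A Gamma density is dominated by a multiple of any Gamma density with smaller shape and smaller rate. The true likelihood therefore cancels against the denominator of the posterior odds, and Tonelli's theorem evaluates what remains. The argument treats all sample sizes $n\ge2$ together and uses no asymptotic expansion. It covers every ITM prior with $\eta>0$, every prior $w(k)/\mu$ with $w>0$ and $\int_0^\infty\min(k,1)w(k)\,dk<\infty$, and every proper prior with full support.

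## 1 Introduction

In Thompson sampling (Thompson, 1933), each arm competes through a draw from its posterior. An optimal arm whose posterior gives probability $p$ to competitive means may wait about $1/p$ rounds for its next observation. A regret proof must therefore control a reciprocal posterior probability in expectation, including on very unlikely samples. For Gamma rewards with unknown mean $\mu$ and shape $k$, this is the main difficulty.

Korda et al. (2013) analyze TS in one-parameter exponential families. With a second parameter, optimality depends on the prior, as shown by Honda & Takemura (2014) for Gaussian rewards and by Lee et al. (2023) for Pareto rewards. Baudry et al. (2023) give a common analysis of several models after modifying the decision rule.

For Gamma rewards, Anonymous (2026) introduced the ITM priors

$$
\pi_\eta(\mu,k)\propto\frac{w_\eta(k)}{\mu},\qquad w_\eta(k)=A'(k)\big[1+e^{2A(k)}\big]^{-\eta},\qquad A(k)=k\psi(k)-k-\log\Gamma(k), \tag{1}
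$$

where $\psi=(\log\Gamma)'$. Their Theorem 10 states that, for every $\eta>0$, ordinary TS with this prior is uniformly efficient and attains the information lower bound. Theirs is the only earlier proof we know. It estimates the posterior odds and the sampling density separately and then integrates their product. This requires global Laplace bounds, a log-Beta representation, Fourier estimates in two shape regimes, incomplete-Gamma bounds, a boundary integral, and a separate argument for small samples (their Theorem 8 and Lemmas 14–19).

We bound the product directly, starting from a familiar cancellation. If a proper prior has an atom at the true parameter, the expected reciprocal posterior mass of that atom is at most its reciprocal prior mass. Liu & Li (2016, Lemma 1) use the martingale form of this fact for TS on countable parameter sets. Similarly, the consistency proof of Schwartz (1965) bounds a posterior denominator by local prior mass and integrates the numerator over the data. We observe that, in the Gamma model, a small triangle of nearby parameters can stand in for the atom, however extreme the observations are. The comparison also leaves a damping factor that absorbs the infinite mass of the prior.

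**Contributions.**

1. *Recovery by domination.* One likelihood inequality and one exchange of integrals control all atypical samples (Lemma 5). This replaces the saddlepoint analysis.
2. *One estimate for all arms.* Theorem 7 bounds both pessimism about the optimal arm and optimism about the others.
3. *A wider class of priors.* Theorem 9 contains the ITM theorem and its extension to globally comparable weights. It needs no continuity or power-law behavior of the weight, and the optimal arm need not be unique.

The only external result used, beyond textbook analysis and probability, is the classical lower bound (3).

## 2 Model and priors

We use shape and rate as coordinates. For $\theta=(k,\lambda)\in\Theta=(0,\infty)^2$, the law $P_\theta$ has density and mean

$$
f_\theta(x)=\frac{\lambda^k}{\Gamma(k)}x^{k-1}e^{-\lambda x}\quad(x>0),\qquad \mu(\theta)=\frac k\lambda .
$$

An instance consists of finitely many arms with parameters $\theta_a\in\Theta$ and means $\mu_a$. Let $\mu^\star=\max_a\mu_a$, and let $N_a(T)$ count the pulls of arm $a$ in the first $T$ rounds. The regret is $R_T=\sum_a(\mu^\star-\mu_a)\,\mathbb EN_a(T)$.

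All arms have the same prior $\Pi$, which may be improper. TS begins with two pulls of each arm. In each later round it draws a mean from every arm's posterior, independently, and pulls an arm with the largest draw.

For $b>\mu(\theta_0)$, put

$$
K_{\inf}(\theta_0,b)=\inf\{\mathrm{KL}(P_{\theta_0},P_\theta):\mu(\theta)\ge b\}. \tag{2}
$$

Call a policy *uniformly efficient* if $R_T=o(T^\alpha)$ for all $\alpha>0$ and all Gamma instances. For any such policy, any instance and any suboptimal arm $a$,

$$
\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\ge\frac1{K_{\inf}(\theta_a,\mu^\star)} \tag{3}
$$

(Burnetas & Katehakis, 1996; Garivier et al., 2019, Theorem 1). The cited theorem has the strict constraint $\mu(\theta)>b$ in (2). The infimum is the same because the divergence is continuous in $\theta$.

### 2.1 Likelihood ratios

Until Section 5, consider one arm with parameter $\theta_0$ and i.i.d. rewards $X_1,X_2,\dots$. Write

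$$
\phi(x)=(\log x,-x),\qquad \phi_0=\mathbb E\phi(X_1),\qquad \xi_n=\frac1n\sum_{i=1}^n\phi(X_i)-\phi_0,\qquad L_n(\theta)=\prod_{i=1}^nf_\theta(X_i).
$$

Then $f_\theta(x)=x^{-1}e^{\langle\theta,\phi(x)\rangle-\Lambda(\theta)}$, where $\Lambda(\theta)=\log\Gamma(k)-k\log\lambda$. The log-normalizer $\Lambda$ is smooth, and it is convex by Hölder's inequality. Hence

$$
D(\theta):=\mathrm{KL}(P_{\theta_0},P_\theta)=\Lambda(\theta)-\Lambda(\theta_0)-\langle\theta-\theta_0,\phi_0\rangle \tag{4}
$$

is smooth and convex. It vanishes at $\theta_0$ and is positive elsewhere, so $D(\theta)=O(\|\theta-\theta_0\|^2)$ near $\theta_0$. The likelihood ratio satisfies

$$
\frac1n\log\frac{L_n(\theta)}{L_n(\theta_0)}=\langle\theta-\theta_0,\xi_n\rangle-D(\theta). \tag{5}
$$

### 2.2 Prior integrability

For $\delta>0$, define a damping function and its mean under $P_\theta$:

$$
\rho_\delta(x)=(xe^{-x})^\delta,\qquad g_\delta(\theta)=\int_0^\infty\rho_\delta(x)f_\theta(x)\,dx=\frac{\Gamma(k+\delta)}{\Gamma(k)}\,\frac{\lambda^k}{(\lambda+\delta)^{k+\delta}}. \tag{6}
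$$

Both take values in $(0,1)$.

**Assumption 1** (Prior integrability). *The Borel measure $\Pi$ gives positive mass to every nonempty open subset of $\Theta$, and $J_\delta:=\int g_\delta^2\,d\Pi<\infty$ for every $\delta>0$.*

The exponent two corresponds to the two initial pulls. Since $g_\delta$ is positive and continuous, such a measure is finite on compact sets and hence $\sigma$-finite. Every proper prior with full support satisfies the assumption.

**Lemma 2** (Admissible shape weights). *Let $w>0$ be measurable, with*

$$
\int_0^\infty\min(k,1)\,w(k)\,dk<\infty. \tag{7}
$$

*Then the prior $w(k)\mu^{-1}d\mu\,dk$ satisfies Assumption 1. Condition (7) holds for $w_\eta$ whenever $\eta>0$.*

*Proof.* In our coordinates the prior is $w(k)\lambda^{-1}d\lambda\,dk$. By (6), $g_\delta\le\delta^{-\delta}k\,\Gamma(k+\delta)/\Gamma(k+1)$, and the Gamma ratio is bounded on $[0,1]$. As also $g_\delta\le1$, we have $g_\delta\le C_\delta\min(k,1)$ for some constant $C_\delta$. Next, $\int_0^\infty f_{(k,\lambda)}(x)\,d\lambda/\lambda=1/x$, so

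$$
\int_0^\infty g_\delta(k,\lambda)\frac{d\lambda}{\lambda}=\int_0^\infty\rho_\delta(x)\frac{dx}x=\Gamma(\delta)\delta^{-\delta}.
$$

Bounding one factor of $g_\delta^2$ and integrating the other gives

$$
J_\delta\le C_\delta\,\Gamma(\delta)\delta^{-\delta}\int_0^\infty\min(k,1)\,w(k)\,dk<\infty .
$$

For ITM, comparing $\psi'(k)=\sum_{j\ge0}(k+j)^{-2}$ with an integral gives $k^{-1}<\psi'(k)<k^{-1}+k^{-2}$. Thus $A'(k)=k\psi'(k)-1$ lies in $(0,1/k)$, so $w_\eta>0$ and

$$
\int_0^1kw_\eta(k)\,dk\le1,\qquad \int_1^\infty w_\eta(k)\,dk\le\int_1^\infty A'(k)e^{-2\eta A(k)}dk\le\frac{e^{-2\eta A(1)}}{2\eta}. \tag{8}
$$

This proves (7). □

The form of the ITM weight plays no further part in the proof.

## 3 Posterior propriety and information projection

For $n\ge2$, put

$$
m=\frac1n\sum_{i=1}^nX_i,\qquad \ell=\frac1n\sum_{i=1}^n\log X_i,\qquad H=\log m-\ell .
$$

The observations are almost surely distinct, and then $H>0$ by the AM–GM inequality. The next lemma is an instance of the standard variational lower bound for an integral.

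**Lemma 3** (Likelihood envelope and propriety). *If $H>0$, then*

$$
L_n(\theta)^{1/n}\le e^{m-2\ell}H^{-1/2}\,g_1(\theta)\qquad\text{for all }\theta\in\Theta. \tag{9}
$$

*Under Assumption 1, the posterior $\Pi_n(S)=\int_SL_n\,d\Pi\big/\int_\Theta L_n\,d\Pi$ is therefore almost surely well defined for every $n\ge2$.*

*Proof.* Let $\log Y$ be normal with mean $\ell$ and variance $2H$, and let $h$ be the density of $Y$. Then $\mathbb E\log Y=\ell$ and $\mathbb EY=e^{\ell+H}=m$. The entropy of $Y$ is

$$
-\mathbb E\log h(Y)=\ell+\tfrac12\log(4\pi eH)\ge\ell+\tfrac12\log H .
$$

Because $\log f_\theta(y)$ is affine in $(\log y,y)$, we have $\mathbb E\log f_\theta(Y)=n^{-1}\log L_n(\theta)$. Jensen's inequality now gives

$$
\log g_1(\theta)=\log\mathbb E\frac{\rho_1(Y)f_\theta(Y)}{h(Y)}\ge(\ell-m)+\frac1n\log L_n(\theta)+\ell+\tfrac12\log H,
$$

which is (9). The normalizer is finite since $\int g_1^n\,d\Pi\le J_1$, and positive since $L_n>0$. □

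We do not need a formula for $K_{\inf}$. The following facts suffice.

**Lemma 4** (Growth and continuity).

*(i) For every open $U\subset\Theta$ containing $\theta_0$, there is $C_U<\infty$ such that $\|\theta-\theta_0\|_1\le C_UD(\theta)$ on $U^c=\Theta\setminus U$. In particular, $\inf_{U^c}D>0$.*

*(ii) The function $b\mapsto K_{\inf}(\theta_0,b)$ is positive and left-continuous on $(\mu(\theta_0),\infty)$.*

*Proof.* (i) Take a closed $\|\cdot\|_1$-ball centered at $\theta_0$ and contained in $U$. The ratio $D(\theta)/\|\theta-\theta_0\|_1$ has a positive minimum on its boundary. By convexity, the ratio is nondecreasing along rays from $\theta_0$.

(ii) Positivity is (i) with $U=\{\mu<b\}$. Fix $b'>\mu(\theta_0)$. By (i) with a bounded $U$, the shape is at most some $\bar k$ on the set $\{D\le K_{\inf}(\theta_0,b')+1\}$. For $\mu(\theta_0)<b<b'$, the infimum defining $K_{\inf}(\theta_0,b)$ may be restricted to this set. Replacing $\lambda$ by $\lambda b/b'$ turns a mean of at least $b$ into a mean of at least $b'$. By (4), it increases $D$ by at most $k\log(b'/b)$. Hence

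$$
K_{\inf}(\theta_0,b)\le K_{\inf}(\theta_0,b')\le K_{\inf}(\theta_0,b)+\bar k\log(b'/b).\qquad\square
$$

## 4 Posterior odds

Throughout this section Assumption 1 holds, and $U\subsetneq\Theta$ is an open set containing $\theta_0$. Define the odds against $U$ and the typical event by

$$
\mathcal O_n=\frac{\Pi_n(U^c)}{\Pi_n(U)},\qquad G_n=\{\|\xi_n\|_\infty\le\epsilon\}.
$$

Positive constants $c,C$ may depend on $\theta_0$, $U$, $\Pi$ and the tolerances $\epsilon,\kappa$. They never depend on $n$, $T$ or the sample.

### 4.1 Atypical samples

This is the central step. We first move $\theta_0$ in the direction of the observed deviation, as in a Chernoff bound. We then lower both coordinates slightly to obtain the factor $\rho_\delta$.

**Lemma 5** (Reciprocal posterior mass). *For every $\epsilon>0$, there are $c,C>0$ such that*

$$
\mathbb E\big[\Pi_n(U)^{-1};\,G_n^c\big]\le Ce^{-cn}\qquad\text{for all }n\ge2. \tag{10}
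$$

*Proof.* The event $G_n^c$ is the union of the four events $E_n=\{\langle v,\xi_n\rangle>\epsilon\}$ with $v\in\{(\pm1,0),(0,\pm1)\}$. It suffices to treat each $v$ separately.

Since $D(\theta_0+sv)=O(s^2)$, we can fix $s>0$ such that $\theta_0+sv\in U$ and $D(\theta_0+sv)<c:=s\epsilon/2$. Consider the open triangle

$$
V=\{\theta_0+sv-u:\ u=(u_1,u_2),\ \delta<u_1<u_2<2\delta\}.
$$

By continuity, we can fix $\delta>0$ so small that every $\theta=\theta_0+sv-u\in V$ lies in $U$ and satisfies $D(\theta)-\langle u,\phi_0\rangle\le c$. For these $u$ and all $x>0$,

$$
\langle u,\phi(x)\rangle=u_1\log x-u_2x\le u_1(\log x-x)\le\log\rho_\delta(x),
$$

where the last step uses $\log x-x<0$. On $E_n$, identity (5) therefore gives, for every $\theta\in V$,

$$
\begin{aligned}
\log\frac{L_n(\theta_0)}{L_n(\theta)}
&=-ns\langle v,\xi_n\rangle+n\{D(\theta)-\langle u,\phi_0\rangle\}+\sum_{i=1}^n\langle u,\phi(X_i)\rangle\\
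&\le-cn+\sum_{i=1}^n\log\rho_\delta(X_i).
\end{aligned}
$$

Exponentiate, multiply by $L_n(\theta)$, and integrate over $V\subset U$. This yields

$$
\frac{L_n(\theta_0)}{\int_UL_n\,d\Pi}\le\frac{e^{-cn}}{\Pi(V)}\prod_{i=1}^n\rho_\delta(X_i)\qquad\text{on }E_n. \tag{11}
$$

The sample has density $L_n(\theta_0)$. By (11) and Tonelli's theorem,

$$
\begin{aligned}
\mathbb E\big[\Pi_n(U)^{-1};E_n\big]
&=\int_{E_n}\frac{L_n(\theta_0)}{\int_UL_n\,d\Pi}\left(\int_\Theta L_n\,d\Pi\right)dx_{1:n}\\
&\le\frac{e^{-cn}}{\Pi(V)}\int_\Theta\int_{(0,\infty)^n}\prod_{i=1}^n\rho_\delta(x_i)f_\theta(x_i)\,dx_{1:n}\,\Pi(d\theta)\\
&=\frac{e^{-cn}}{\Pi(V)}\int_\Theta g_\delta^n\,d\Pi\ \le\ \frac{J_\delta}{\Pi(V)}\,e^{-cn}.\qquad\square
\end{aligned}
$$

### 4.2 Typical samples

On $G_n$ we use the usual posterior concentration argument. Korda et al. (2013, Section 4) give a one-parameter version.

**Lemma 6** (Concentration at the information rate). *Let $0<\kappa<d:=\inf_{U^c}D$. There are $\epsilon,C>0$ such that $\mathcal O_n\le Ce^{-\kappa n}$ on $G_n$ for all $n\ge2$.*

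*Proof.* On $G_n$, the pair $(\ell,m)$ lies in the closed square of half-width $\epsilon$ centered at $(\mathbb E\log X_1,\mathbb EX_1)$. At the center, $H>0$ by the strict Jensen inequality. Choose $\epsilon$ so small that $m$ and $H$ are positive on the whole square and

$$
d':=(1-\epsilon C_U)\,d\ge\kappa+\epsilon .
$$

Put $r(\theta)=\{L_n(\theta)/L_n(\theta_0)\}^{1/n}$. Three bounds hold on $G_n$.

- On $\Theta$, we have $r\le C_1g_1$ for a constant $C_1$. This follows from (9), since $e^{m-2\ell}H^{-1/2}$ and $L_n(\theta_0)^{1/n}$ are positive continuous functions of $(\ell,m)$ on the square, and these functions do not depend on $n$.
- On $U^c$, identity (5) and Lemma 4(i) give $\log r\le-(1-\epsilon C_U)D\le-d'$.
- On the open set $W=\{\theta\in U:\epsilon\|\theta-\theta_0\|_1+D(\theta)<\epsilon\}$, which contains $\theta_0$, identity (5) gives $\log r\ge-\epsilon$.

Writing $r^n=r^2\,r^{n-2}$ in the numerator, we obtain

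$$
\mathcal O_n\le\frac{\int_{U^c}r^n\,d\Pi}{\int_Wr^n\,d\Pi}\le\frac{C_1^2J_1\,e^{-(n-2)d'}}{\Pi(W)\,e^{-n\epsilon}}\le Ce^{-\kappa n}.\qquad\square
$$

**Theorem 7** (Posterior-odds bounds). *Let $0<\kappa<\inf_{U^c}D$. There are $c,C>0$ such that*

$$
\mathbb E\,\mathcal O_n\le Ce^{-cn}\qquad(n\ge2), \tag{12}
$$

$$
\sum_{n\ge2}\mathbb E\min\{1,T\,\Pi_n(U^c)\}\le\frac{\log T}{\kappa}+C\qquad(T\ge1). \tag{13}
$$

*Proof.* Take $\epsilon$ from Lemma 6. For (12), apply Lemma 6 on $G_n$. On $G_n^c$, use $\mathcal O_n\le\Pi_n(U)^{-1}$ and Lemma 5.

In (13), the terms with $n\le\kappa^{-1}\log T$ contribute at most $\kappa^{-1}\log T$. Since $\Pi_n(U^c)\le\mathcal O_n$, each later term is at most $CTe^{-\kappa n}+\mathbb P(G_n^c)$. The first parts sum to at most $C/(1-e^{-\kappa})$. The second parts are summable by Lemma 5, because $\Pi_n(U)^{-1}\ge1$. □

## 5 Consequences for Thompson sampling

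Generate each arm's reward sequence in advance, so that its $n$th pull reveals the $n$th entry. Fix an optimal arm $a^\star$, a suboptimal arm $a$, and a threshold $b\in(\mu_a,\mu^\star)$. Let $p_n$ and $q_n$ be the posterior probabilities of $\{\mu>b\}$ computed from the first $n$ rewards of $a^\star$ and of $a$, respectively. Under Assumption 1, $p_n>0$.

The following reduction goes back to Agrawal & Goyal (2013). Versions appear in Lattimore & Szepesvári (2020, Theorem 36.2) and Anonymous (2026, Appendix F). We include the proof for completeness.

**Proposition 8** (Pull-count reduction). *For every $T\ge1$,*

$$
\mathbb EN_a(T)\le2+\sum_{n\ge2}\mathbb E\min\{1,Tq_n\}+\sum_{n\ge2}\mathbb E\frac{1-p_n}{p_n}. \tag{14}
$$

*Proof.* Condition on all reward sequences, so that the $p_n$ and $q_n$ are constants. Let $\mathcal F_{t-1}$ be the history before round $t$. The initial pulls give the term $2$. We split the later pulls of $a$ according to whether its draw exceeds $b$.

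*Draws above $b$.* Fix $n\ge2$ and count the rounds $t\le T$ in which $N_a(t-1)=n$ and arm $a$ is pulled with a draw above $b$. There is at most one such round, because the pull increases $N_a$. Each round qualifies with probability at most $q_n$. The expected count is thus at most $\min\{1,Tq_n\}$.

*Draws at most $b$.* Such a pull in round $t$ implies the event $B_t$ that every arm's draw is at most $b$. Let $S_t$ be the event that $a^\star$ is the only arm whose draw exceeds $b$. On $\{N_{a^\star}(t-1)=n\}$, independence of the draws gives

$$
\mathbb P(B_t\mid\mathcal F_{t-1})=\frac{1-p_n}{p_n}\,\mathbb P(S_t\mid\mathcal F_{t-1}).
$$

The event $S_t$ forces a pull of $a^\star$, so it occurs in at most one round with $N_{a^\star}(t-1)=n$. Summing over the rounds after initialization,

$$
\sum_t\mathbb P\big(B_t,\,N_{a^\star}(t-1)=n\big)=\frac{1-p_n}{p_n}\sum_t\mathbb P\big(S_t,\,N_{a^\star}(t-1)=n\big)\le\frac{1-p_n}{p_n}.
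$$

Sum both bounds over $n\ge2$ and average over the rewards. □

**Theorem 9** (Sharp regret). *Let the prior be the ITM prior (1) with any $\eta>0$, or more generally any prior satisfying Assumption 1. Then TS with two initial pulls per arm is uniformly efficient. On every finite-arm Gamma instance, every suboptimal arm $a$ satisfies*

$$
\lim_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}=\frac1{K_{\inf}(\theta_a,\mu^\star)}. \tag{15}
$$

*Proof.* ITM priors satisfy Assumption 1 by Lemma 2. Fix $b\in(\mu_a,\mu^\star)$ and $0<\kappa<K_{\inf}(\theta_a,b)$.

For arm $a^\star$, take $U=\{\mu>b\}$. Then $\mathcal O_n=(1-p_n)/p_n$, and $\inf_{U^c}D>0$ by Lemma 4(i). So the last sum in (14) is finite by (12).

For arm $a$, take $U=\{\mu<b\}$. Then $q_n\le\Pi_n(U^c)$ and $\inf_{U^c}D=K_{\inf}(\theta_a,b)$, so (13) bounds the first sum. Together these give

$$
\mathbb EN_a(T)\le\frac{\log T}\kappa+O(1). \tag{16}
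$$

Let $\kappa\uparrow K_{\inf}(\theta_a,b)$ and then $b\uparrow\mu^\star$. By Lemma 4(ii),

$$
\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{K_{\inf}(\theta_a,\mu^\star)}.
$$

Bound (16) also gives $R_T=O(\log T)$ on every instance. The policy is therefore uniformly efficient, and (3) supplies the reverse inequality. □

**Remark 10** (Other shape weights). Condition (7) holds for every positive measurable weight bounded by a multiple of some $w_\eta$ with $\eta>0$. This includes $A'(k)(1+k)^{-\eta}$ and all the globally comparable weights of Anonymous (2026, Section G.6). It also holds for every positive continuous weight that is $O(k^{-\beta})$ at zero and $O(k^{-\tau})$ at infinity, with $\beta<2$ and $\tau>1$.

**Remark 11** (Weak tempering). The bounds in Lemmas 5 and 6 involve the prior only through the ratios $J_\delta/\Pi(V)$ and $J_1/\Pi(W)$, and $\delta,V,W$ are chosen without reference to it. For $0<\eta\le1$ we have $w_\eta\ge w_1$, while (8) gives $J_\delta=O(1/\eta)$. Hence, for a fixed instance and threshold, $\sum_{n\ge2}\mathbb E[(1-p_n)/p_n]=O(1/\eta)$. Anonymous (2026, Section G.6) shows that this sum diverges as $\eta\downarrow0$.

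## 6 Conclusion

Sharp regret for Gamma TS follows from the pointwise comparison (11), standard posterior concentration, and the usual count of pulls. Tempering is used once, in (8), to make the shape weight integrable at infinity. For a tail $k^{-\tau}$, integrability means $\tau>1$. This is exactly the threshold for finite expected recovery time identified by Anonymous (2026, Theorem 5).
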